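# WHEN DOES PINHEIRO'S SMOOTHER ATTAIN THE ONE-DIMENSIONAL RATE? THE CASE OF REGRESSORS THAT ARE ADDITIVE IN UNOBSERVED FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pinheiro's estimator for nonparametric regression is a linear smoother that penalizes the errors of local first order Taylor approximations. We study it when the K regressors are, without measurement error, a sum of d ≥ 2 unknown curves evaluated at d unobserved factors. The regression function is additive in the same factors, with p square integrable derivatives. Risk is measured at the observation points.

Under rank conditions on the curves, which hold on a non-empty open set for every K ≥ d, the penalty has order two on interactions but order m = ⌊K/d⌋ + 1 on additive functions. For p ≤ m we then find the smallest worst-case risk over all bandwidths and scale factors, up to a constant (and up to a logarithm in one term if d = 2). It has the one-dimensional order $N^{-2p/(2p+1)}$ if and only if

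$$d+\frac pm\max(4,d/2)<2p+1 .$$

This rate is minimax even if the factors are observed. Weighted local regression, built from the same local fits, never improves on $N^{-2p/(2p+d)}$.

For almost all smooth curves and d ≤ 2p, we obtain an exponent that tends to the one-dimensional exponent as K grows. With normal errors of known variance, Mallows' criterion attains our upper bounds without knowledge of d, p or the curves.

## 1. INTRODUCTION

Consider N observations $(x_n,y_n)$ of K regressors and an explained variable. PINHEIRO (1991) estimates the values $f_n$ and the gradients $g_n$ of the regression function at the observation points by minimizing

$$N^{-1}\sum_n (y_n-f_n)^2+\lambda N^{-1}\sum_s N_s^{-1}\sum_n w_{sn}\,(f_n-f_s-\Delta x_{sn}'g_s)^2. \tag{1.1}$$

Here $\Delta x_{sn}=x_n-x_s$, the weights are $w_{sn}=w(|\Delta x_{sn}|/h)$, and $N_s$ counts the n with $w_{sn}>0$. He takes $\lambda=h^{-2}$, and notes in his section 7 that the fit depends on the scale of the regressors. Multiplying the regressors and the bandwidth by c only replaces $h^{-2}$ by $(ch)^{-2}$. Choosing a common scale is therefore the same as choosing $\lambda$, and we leave $\lambda$ free.

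Pinheiro reads the penalty as a discrete form of the second order spline penalty, and assumes that the regressors have convex support. Regressors may, however, be tied by nonlinear relations, as when they are transformations of a few variables. We ask what the penalty measures in that case. Our model is

$$x_n=\sum_{i=1}^d\gamma_i(t_{ni}),\qquad y_n=\sum_{i=1}^d f_i(t_{ni})+\varepsilon_n, \tag{1.2}$$

where the loadings $\gamma_i$ are unknown curves in $\mathbb R^K$ and the factors $t_{ni}$ are not observed.

Every linear function of x is additive in the factors. A local linear fit therefore cannot absorb an interaction, and leaves an error of order $h^2$. If the curves bend in enough directions, it can absorb an additive function up to an error of order $h^m$, with m > 2. A single $\lambda$ can then suppress interactions while smoothing the additive part lightly. We determine exactly when this gives the rate of a regression on one observed variable.

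That rate is classical for additive models in observed variables (STONE (1985)). The closest estimators are those of STUDER, SEIFERT and GASSER (2005), who penalize departures from additivity, and PARK and SEIFERT (2010), who fit additive models locally. Both need the coordinates in which the function is additive. Smoothers for an unknown d-dimensional manifold do not, but their known rates are d-dimensional (BICKEL and LI (2007), GREEN, BALAKRISHNAN and TIBSHIRANI (2021)).

The first equation of (1.2) is the additive factor model of BODELET *et al* (2020), without noise. It is also the additive decoder of LACHAPELLE *et al* (2023), who prove that the factors are identified. Bounds for nonlinear estimators of composite functions (SCHMIDT-HIEBER (2020)) give the one-dimensional rate, up to logarithms, when the map from x to the factors is sufficiently smoother than the $f_i$. Our estimator solves one linear system, never estimates the factors, and allows loadings with no more derivatives than the $f_i$. We know of no earlier result of this kind for a linear smoother.

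The penalty is related to the alignment matrix of ZHANG and ZHA (2004), which uses tangent coordinates. That fits in ambient coordinates respond to curvature is known from work on locally linear embedding (WU and WU (2018), TING and JORDAN (2018)). Our passage from eigenvalues to risk follows GREEN *et al* (2021). The comparison of discrete and continuous penalties through an interpolation map follows BURAGO, IVANOV and KURYLEV (2014), and we build the map by Whitney's device of gluing local fits.

Section 2 describes the design, and section 3 counts the small eigenvalues of the penalty. Section 4 contains the rates. Section 5 treats the choice of h and $\lambda$, and section 6 compares the estimator with weighted local regression. The proofs are in the appendices.

## 2. THE DESIGN

Let $T=[0,1]^d$, with d ≥ 2, and $\Phi(z)=\sum_i\gamma_i(z_i)$. We regard the regression function $f^0$ as a function on T. The following assumptions hold throughout.

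**Assumption (A1):** $x_n=\Phi(t_n)$, where $\Phi$ is one-to-one. The $t_n$ are i.i.d., with a density on T lying between two positive constants.

**Assumption (A2):** For some integers $2\le m\le r$, the $\gamma_i$ are of class $C^r$, and at every $z\in T$:

(i) the vectors $\gamma_i^{(j)}(z_i)$, for $1\le i\le d$ and $1\le j\le m-1$, are linearly independent;

(ii) the vectors $\gamma_i^{(j)}(z_i)$, for $1\le i\le d$ and $1\le j\le r$, span $\mathbb R^K$ even after any one vector of order r is removed.

**Assumption (A3):** w is bounded, non-negative and zero beyond 1, and $w\ge w_0>0$ on some interval $[0,\kappa]$ with $\kappa>0$.

**Assumption (A4):** $y_n=f^0(t_n)+\varepsilon_n$. The $\varepsilon_n$ are i.i.d. and independent of the factors, with mean zero and variance $\sigma^2>0$.

The factors may be dependent, and their density need not be continuous. For m = 3, condition (i) is the "sufficient nonlinearity" of LACHAPELLE *et al* (2023) for scalar factors.

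We call the design *balanced* if (A2) holds with r = m. Counting vectors then gives $d(m-1)\le K<dm$, so that $m=\lfloor K/d\rfloor+1$. Any non-singular linear mixture of the powers $z_i^j$, $1\le j\le m-1$, is balanced.

**Lemma 2.1:** (a) For every K ≥ d, the balanced loadings with $\Phi$ one-to-one form a non-empty open subset of $C^m$.

(b) Let K ≥ 3d and $m=\lfloor K/d\rfloor$. To any $C^\infty$ loadings add polynomial curves of degree at most m + 2. For Lebesgue almost all coefficients, $\Phi$ is one-to-one and (A2) holds with this m and r = m + 3. (Proof: Appendix A.)

We write $\|f\|_N^2=N^{-1}\sum_nf_n^2$, identifying a function with its values at the $t_n$. The $L^2$ norm is $\|\cdot\|$, and $H^p$ is the Sobolev space of order p. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the design, w and $\sigma$. They do not depend on N, h, $\lambda$ or $f^0$, and N is always large. Put

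$$h_N=(C_0\log N/N)^{1/d},\qquad L_N=\begin{cases}\log N&\text{if } d=2,\\ 1&\text{if } d\ge3,\end{cases}$$

where $C_0$ is a sufficiently large constant.

## 3. THE EIGENVALUES OF THE PENALTY MATRIX

Minimizing over the gradients in (1.1) leaves the penalty

$$\mathcal E_h(f)=N^{-1}\sum_se_s=N^{-1}f'Bf,\qquad e_s=N_s^{-1}\min_g\sum_nw_{sn}(f_n-f_s-\Delta x_{sn}'g)^2 .$$

The matrix B is symmetric and non-negative definite, whether or not the minimizing g is unique. The fitted values are

$$\hat f=Ay,\qquad A=(I+\lambda B)^{-1}.$$

Let $\nu(\tau)$ be the number of eigenvalues of B not exceeding $\tau$. Constant vectors are not penalized, so $\nu(0)\ge1$.

We shall use the coerciveness theorem of Aronszajn and Smith (SMITH (1961); see also AGMON (1965, sec. 11)).

**Theorem 3.0:** Let $P_1,\dots,P_J$ be linear differential operators of order r with continuous coefficients on T. Suppose that at no point of T do their principal symbols have a common non-zero complex root. Then

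$$\|u\|_{H^r}\lesssim\sum_j\|P_ju\|+\|u\|\qquad\text{for all } u\in H^r(T).$$

The first lemma turns a vector with small penalty into a function that is smooth and nearly additive. It allows bandwidths at which some observations have no neighbors. We need this to obtain lower bounds for all h.

**Lemma 3.1:** Fix any $c_0>0$, on which the constants below may depend. There is $h_0>0$ with the following property. If $h\le h_0$ and $Nh^d\ge c_0\log N$, then with probability $1-O(N^{-2})$ there is a linear map $S:\mathbb R^N\to C^r(T)$ such that, for all f and all $\psi\in C^1(T)$,

$$\|Sf\|\lesssim\|f\|_N,\qquad\|S\psi-\psi\|\lesssim h\sup|\nabla\psi|, \tag{3.1}$$

$$h^4\sum_{i<l}\|\partial_i\partial_lSf\|^2+h^{2r}\|Sf\|_{H^r}^2\lesssim\mathcal E_h(f)+h^{2r}\|f\|_N^2. \tag{3.2}$$

If $c_0$ is large enough, we also have

$$\|f\|_N^2\lesssim\|Sf\|^2+\mathcal E_h(f). \tag{3.3}$$

(Proof: Appendix B.)

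The second lemma bounds the penalty from above.

**Lemma 3.2:** (a) The eigenvalues of B are bounded by a constant, for every sample and every h.

(b) Let h ≤ 1. Then $\mathcal E_h(f)\lesssim h^4\|f\|_{C^2}^2$. If $f(z)=\sum_if_i(z_i)$, then $E\,\mathcal E_h(f)\lesssim h^{2m}\sum_i\|f_i\|_{H^m}^2$.

(c) With probability $1-O(N^{-2})$, for all $\delta\in[\max(h,h_N),1]$,

$$\nu\big(C(h/\delta)^4\big)\gtrsim\delta^{-d},\qquad\nu\big(C(h/\delta)^{2m}\big)\gtrsim\delta^{-1}.$$

(Proof: Appendix C.)

**Theorem 3.3:** There are constants $h_0,\tau_0\in(0,1)$ such that, for each $h\in[h_N,h_0]$, with probability $1-O(N^{-2})$,

$$1+\frac{\tau^{1/(2m)}}h+\frac{\tau^{d/4}}{h^d}\ \lesssim\ \nu(\tau)\ \lesssim\ 1+\frac{\tau^{1/(2r)}}h+L_N\frac{\tau^{d/4}}{h^d}\qquad(0\le\tau\le\tau_0).$$

(Proof: Appendix D.)

For balanced designs with d ≥ 3 the two bounds agree. The last term is the eigenvalue count of a second order spline in d variables, as Pinheiro's reading suggests. The middle term is that of a spline of order m in one variable. When m > 2, it dominates the last term at the bottom of the spectrum.

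## 4. RATES OF CONVERGENCE

For an integer p with $1\le p\le m$, let $\mathcal A_p$ be the class of functions $\sum_if_i(z_i)$ with $\sum_i\|f_i\|_{H^p}^2\le1$. Let $\mathcal C$ be the unit ball of $C^2(T)$. For non-random h and $\lambda$, define

$$R(h,\lambda;\mathcal F)=\sup_{f^0\in\mathcal F}E\|Ay-f^0\|_N^2 .$$

Our benchmark is $\rho_1=N^{-2p/(2p+1)}$. The following bound is standard. Appendix H verifies it for our loss.

**Lemma 4.1:** With normal errors, every estimator has worst-case risk $\gtrsim\rho_1$ over $\mathcal A_p$, even if it uses the factors.

Section 3 gives the following upper bounds.

**Lemma 4.2:** Let $h_N\le h\le h_0$ and $1\le\lambda\le h^{-2m}$. Then

$$R(h,\lambda;\mathcal A_p)\lesssim\big(h\lambda^{1/(2m)}\big)^{2p}+W,\qquad R(h,\lambda;\mathcal C)\lesssim\lambda h^4+W,$$

where

$$W=\frac1{Nh\lambda^{1/(2r)}}+\frac{L_N}{Nh^d\lambda^{d/4}}+\frac1{\lambda^2}.$$

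(Proof: Appendix E.)

The three terms of W come from the additive part, from the interactions, and from noise that varies within a neighborhood. The last two lead to the rates

$$\rho_2=\left(\frac{(\log N)^{1-2/m}}N\right)^{\frac{2p}{d+4p/m}},\qquad\rho_3=\left(\frac{\log N}N\right)^{\frac{2p}{d+dp/(2m)}}.$$

**Theorem 4.3:** For a balanced design and $1\le p\le m$,

$$\rho_1+\rho_2+\rho_3\ \lesssim\ \inf_{h,\lambda>0}R(h,\lambda;\mathcal A_p)\ \lesssim\ \rho_1+L_N\rho_2+\rho_3 .$$

The upper bound is attained with $h=h_N$. The infimum is $O(N^{-2p/(2p+1)})$ if and only if

$$d+\frac pm\max(4,d/2)<2p+1. \tag{4.1}$$

(Proof: Appendix F.)

For twice differentiable components (p = 2), condition (4.1) reads as follows.

| Number of factors d | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| Balanced designs attain $N^{-4/5}$ when | K ≥ 4 | K ≥ 12 | K ≥ 32 | never |

At $h=h_N$ each local fit uses only about log N observations, so the precision comes from the overlap between the fits. The scale factor is essential: Appendix F also shows that a balanced design never attains $\rho_1$ under the restriction $\lambda=h^{-2}$.

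Without balance we prove only an upper bound.

**Theorem 4.4:** Let m ≥ 3, $p\le m$ and $d\le2p$, with any r. Put $q=\max(4,p)$, $h=N^{-1/(2p+1)}$ and $\lambda=h^{-q}$. Then

$$R(h,\lambda;\mathcal A_p)\lesssim N^{-\frac{2p}{2p+1}\left(1-\frac q{2m}\right)}.$$

Indeed, Lemma 4.2 applies because d < 2p + 1 and q < 2m. Its bias term is the stated bound, and $W\le(Nh)^{-1}+L_N/N+h^{2p}\lesssim\rho_1$.

By Lemma 2.1(b), this holds with $m=\lfloor K/d\rfloor$ for almost all smooth loadings, once $K\ge d\max(3,p)$. The exponent thus tends to the one-dimensional exponent as regressors are added.

## 5. THE CHOICE OF THE BANDWIDTH AND OF THE SCALE

The choices above depend on d, m and p. To avoid this, let $\hat A$ minimize the criterion of MALLOWS (1973),

$$|y-Ay|^2+2\sigma^2\operatorname{tr}A,$$

over the grid $h=2^{-i}$, $\lambda=2^j$, with integers $0\le i,j\le(\log N)^2$.

**Theorem 5.1:** Suppose that the errors are normal and $\sigma^2$ is known. Then $\hat Ay$ satisfies the upper bounds of Theorems 4.3 and 4.4, under their respective assumptions. If d ≤ 7, its worst-case risk over $\mathcal C$ is also $\lesssim L_NN^{-4/(4+d)}$. (Proof: Appendix G.)

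For d ≤ 7 the same procedure therefore keeps the usual d-dimensional rate, up to $L_N$, when $f^0$ is not additive.

## 6. A COMPARISON WITH WEIGHTED LOCAL REGRESSION

Weighted local regression takes as its estimate $\tilde f_s$ the intercept in the regression of $y_n$ on $\Delta x_{sn}$ with weights $w_{sn}$. Pinheiro argued informally, in discussing derivatives, that his estimator has an advantage over it. In model (1.2) there is an advantage in the rate for the fitted values.

**Theorem 6.1:** Under (A1)–(A4),

$$\inf_{h>0}\ \sup_{f^0\in\mathcal A_p}E\|\tilde f-f^0\|_N^2\gtrsim N^{-2p/(2p+d)}.$$

(Proof: Appendix H.)

For example, take a balanced design with d = 3 and K = 12, and let p = 2. Criterion (1.1) attains $N^{-4/5}$, while local regression cannot improve on $N^{-4/7}$.

## 7. CONCLUDING REMARKS

The order of the Taylor penalty depends on the relations among the regressors. When these are additive in a few factors, the penalty separates additive functions of the factors from interactions, without being told what the factors are.

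Our results concern fitted values at the observation points. They assume that the regressors are measured without error, and their constants depend on the loadings and on K. We have not studied how much measurement error can be tolerated, nor the sample sizes at which the gain appears.

## APPENDIX A

### Proof of Lemma 2.1

(a) Put $k=K-d(m-1)$, so that $0\le k\le d-1$. Let $\Phi(z)$ list the powers $z_i^j$, $1\le j\le m-1$, followed by the k sums $\sum_ii^lz_i^m$, $0\le l<k$.

In the first d(m − 1) coordinates, the derivatives of orders below m form a non-singular triangular matrix, and those of order m vanish. In the last k coordinates, $\gamma_i^{(m)}$ equals $m!\,(1,i,\dots,i^{k-1})$, and any d − 1 of these vectors span $\mathbb R^k$. The design is therefore balanced, and $\Phi$ is one-to-one. On a compact cube, the rank conditions and the property of being an embedding are open.

(b) For fixed z, the non-constant coefficients are in affine bijection with the $K\times d(m+2)$ matrix of the $\gamma_i^{(j)}(z_i)$, $1\le j\le m+2$. This bijection depends smoothly on z.

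The matrices whose d(m − 1) columns of order below m are dependent have codimension $K-d(m-1)+1>d$. Those of rank below K have codimension $d(m+2)-K+1>d$. Both sets are finite unions of manifolds. Since z has only d coordinates, the coefficients for which either failure occurs at some z form a null set. Outside it, (A2) holds with r = m + 3.

Finally, fix all coefficients except the $K\times d$ matrix of linear ones. If $\Phi(z)=\Phi(z')$ and $z_i\ne z_i'$, column i of that matrix is a smooth function of z, z′ and the other columns. Since 2d < K, this also defines a null set.

## APPENDIX B

### Proof of Lemma 3.1

Being a one-to-one immersion of T, $\Phi$ is bi-Lipschitz. Hence $w_{sn}>0$ implies $|t_n-t_s|\lesssim h$. There is also $\theta>0$ such that $|t_n-t_s|_\infty\le2\theta h$ implies $w_{sn}\ge w_0$.

**(i) Local norms.** Let V be the space of functions $v=\alpha+g'\Phi$ on T. Their mixed derivatives vanish. For $0<\eta\le1$ put

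$$[v]_z=|v(z)|+\sum_{i=1}^d\sum_{j=1}^r\eta^j|\partial_i^jv(z)| .$$

By (A2)(ii) and compactness, $\eta^r|g|\lesssim[v]_z$.

Let $\pi$ be the Taylor polynomial of v of degree r at z. Fix D, and let $|z'-z|\le D\eta$ and $|\beta|\le r$. Uniform continuity of the $\gamma_i^{(r)}$ gives

$$\eta^{|\beta|}|\partial^\beta(v-\pi)(z')|\le o(1)\,\eta^r|g|\le o(1)\,[v]_z,$$

where o(1) is bounded and tends to zero with $\eta$. In the variable $(z'-z)/\eta$, the coefficient vector of $\pi$ has norm $\asymp[v]_z$. Therefore, with constants depending on D,

$$\eta^{|\beta|}|\partial^\beta v(z')|\lesssim[v]_z,\qquad[v]_{z'}\asymp[v]_z. \tag{b.1}$$

On a cube of side $\eta$ containing z, equivalence of norms on polynomials gives $\sup|\pi|\gtrsim[v]_z$. For small $\eta$ the same is true of v. By the gradient bound in (b.1), there is then a fixed integer M with the following property: if the cube is split into $M^d$ equal subcubes, then $|v|\gtrsim[v]_z$ throughout one of them.

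**(ii) Cells and blocks.** Let L be an integer to be chosen. For small h, take $\eta\in[\theta h/2,\theta h]$ with $1/\eta$ a multiple of L. Split T into *cells* of side $\eta$, and group them into cubic *blocks* of $L^d$ cells. For a block P, let $P^*$ be the union of P and the blocks touching it. Call a cell *bad* if one of its $M^d$ subcubes holds fewer than half its expected number of points, and *good* otherwise.

If L given subcubes each hold fewer than half their expected number, so does their union. By Chernoff's inequality this has probability at most

$$\exp(-cLNh^d)\le N^{-cc_0L},$$

where c depends on neither L nor $c_0$. Take $L=\lceil3/(cc_0)\rceil$. There are O(N) blocks, and each $P^*$ has a bounded number of subcubes. Thus, with probability $1-O(N^{-2})$, every $P^*$ contains fewer than L bad cells. If $c_0$ is large, then L = 1 and all cells are good.

By the upper Chernoff bound we may also assume that every cell holds $O(N\eta^d)$ points. Then $N_s\lesssim N\eta^d$ for all s. For a good cell Q, $z\in Q$ and $v\in V$, step (i) gives

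$$N^{-1}\sum_{t_n\in Q}v(t_n)^2\asymp\eta^d[v]_z^2\asymp\int_Qv^2. \tag{b.2}$$

**(iii) Adjacent good cells.** For a good cell Q, let $v_Q\in V$ be the least squares fit to f on the points of Q. It is unique by (b.2), and linear in f. Let $e_Q$ be the smallest $e_s$ with $t_s\in Q$. Then

$$\sum_{Q\text{ good}}\eta^de_Q\lesssim\mathcal E_h(f).$$

Let s attain $e_Q$, and let $v^s\in V$ be the local fit that defines $e_s$. If Q′ is good and equals or touches Q, its points have weights $w_{sn}\ge w_0$. Hence

$$\sum_{t_n\in Q'}(f_n-v^s(t_n))^2\le N_se_Q/w_0\lesssim N\eta^de_Q .$$

By Pythagoras' theorem, the same bound holds for the sums of squares of $f-v_{Q'}$ and of $v_{Q'}-v^s$ over Q′. With (b.1) and (b.2) this gives

$$N^{-1}\sum_{t_n\in Q}(f_n-v_Q(t_n))^2\lesssim\eta^de_Q,\qquad[v_Q-v_{Q'}]_z^2\lesssim e_Q\quad(z\in Q). \tag{b.3}$$

**(iv) Adjacent blocks.** Index the cells by integer coordinates. In each block P choose a cell Q(P) that differs in every coordinate from every bad cell of $P^*$. This is possible because there are fewer than L such cells. The cell Q(P) is good, and we put $v_P=v_{Q(P)}$.

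If P′ touches P, walk from Q(P) to Q(P′) by adjusting the first coordinate and then the others. The path has at most 2dL steps and stays in $P^*\cap P'^*$. Each of its cells has the second coordinate of Q(P) or the first coordinate of Q(P′), and is therefore good.

Let $\bar e_P$ be the sum of the $e_Q$ over the good cells of $P^*$. Summing along the path, by (b.1) and (b.3), we obtain

$$[v_P-v_{P'}]_z^2\lesssim\bar e_P\quad(z\in P),\qquad\sum_P\eta^d\bar e_P\lesssim\mathcal E_h(f). \tag{b.4}$$

**(v) Gluing.** Take a smooth partition of unity $\{\chi_P\}$ with $|\partial^\beta\chi_P|\lesssim\eta^{-|\beta|}$ for $|\beta|\le r$, such that $\chi_P$ vanishes near every block that does not touch P. Put

$$u=Sf=\sum_P\chi_Pv_P .$$

By (b.2), $\eta^d[v_P]_z^2\lesssim N^{-1}\sum_{t_n\in Q(P)}f_n^2$ for $z\in P$. With (b.1), this proves the first part of (3.1). It also shows that $|Sf(z)|$ is at most a constant times the largest $|f_n|$ with $|t_n-z|\lesssim h$. Since S reproduces constants, the second part follows.

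On P we have $u-v_P=\sum_{P'}\chi_{P'}(v_{P'}-v_P)$. Hence (b.1) and (b.4) give

$$\eta^{2|\beta|}|\partial^\beta(u-v_P)|^2\lesssim\bar e_P\quad\text{on }P,\qquad|\beta|\le r. \tag{b.5}$$

Let $\mathcal P$ be a differential operator of order $k\le r$, with bounded coefficients, that annihilates V. Then (b.4) and (b.5) imply

$$h^{2k}\|\mathcal Pu\|^2\lesssim\mathcal E_h(f). \tag{b.6}$$

Taking $\mathcal P=\partial_i\partial_l$ bounds the first term of (3.2).

For the second term, use (A2)(ii) to write

$$\gamma_i^{(r)}(z_i)=\sum_{(l,j)\ne(i,r)}c_{ilj}(z)\,\gamma_l^{(j)}(z_l),\qquad1\le j\le r .$$

The solution of least norm is continuous in z, because the system has full row rank. The operators

$$\partial_i^{r-1}\partial_l\quad(i\ne l),\qquad\partial_i^r-\sum_{(l,j)\ne(i,r)}c_{ilj}\,\partial_l^j$$

all annihilate V. A common complex root $\xi$ of the symbols of the first family has at most one non-zero coordinate, say $\xi_i$. At such a point, the i-th operator of the second family has principal symbol $\xi_i^r$. There is thus no common non-zero root, and Theorem 3.0, (b.6) and (3.1) complete the proof of (3.2).

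If L = 1, the blocks are cells and all are good. By (b.3), (b.2) and then (b.5),

$$\|f\|_N^2\lesssim\mathcal E_h(f)+\sum_Q\int_Qv_Q^2\lesssim\mathcal E_h(f)+\|u\|^2,$$

which is (3.3).

## APPENDIX C

### Proof of Lemma 3.2

(a) Taking g = 0 gives

$$e_s\lesssim f_s^2+N_s^{-1}\sum_{n:\,w_{sn}>0}f_n^2 .$$

Fix n, and split the ball of radius h around $x_n$ into a bounded number of sets of diameter at most $\kappa h$. If such a set holds k observations, each of them has $N_s\ge k$. Hence $\sum_{s:\,w_{sn}>0}N_s^{-1}\lesssim1$, and $\mathcal E_h(f)\lesssim\|f\|_N^2$.

(b) The points $t_n$ with $w_{sn}>0$ lie in a box $U_s=\prod_iI_{si}\subset T$ with sides O(h). By (A2)(i), we can choose g so that $g'\gamma_i^{(j)}(t_{si})$ takes prescribed values for all i and $1\le j<m$. Moreover, |g| is at most a constant times the largest of these values in modulus.

Matching the first derivatives of f, and using Taylor's formula, gives

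$$e_s\lesssim h^4\sup_{U_s}\big(|\nabla f|+|\nabla^2f|\big)^2. \tag{c.1}$$

For additive f, match the values $f_i^{(j)}(t_{si})$ for $1\le j<m$. The residual is then a sum of increments of the functions $f_i-g'\gamma_i$, whose first m − 1 derivatives vanish at $t_{si}$. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$e_s\lesssim\sum_i\Big(h^{2m-1}\int_{I_{si}}|f_i^{(m)}|^2+h^{2m}\sum_{j=1}^{m-1}|f_i^{(j)}(t_{si})|^2\Big). \tag{c.2}$$

The first claim follows from (c.1). The second follows by integrating (c.2) against the bounded density of $t_s$.

(c) Replacing $\delta$ by $1/\lfloor1/\delta\rfloor$, we may assume that $1/\delta$ is an integer. If $C_0$ is large, Chernoff's inequality shows that, with probability $1-O(N^{-2})$, every cube of the grid of side $\delta/3$ holds $\asymp N\delta^d$ points, simultaneously for all such $\delta\ge h_N$.

Fix a smooth $\phi$ with $0\le\phi\le1$, supported in (0,1) and equal to 1 on [1/3, 2/3].

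First take $f=\sum_k\theta_k\prod_i\phi(z_i/\delta-k_i)$, with integers $0\le k_i<1/\delta$. Then $\|f\|_N^2\gtrsim\delta^d\sum\theta_k^2$. Each $U_s$ meets a bounded number of cubes of side $\delta$, so (c.1) gives $\mathcal E_h(f)\lesssim(h/\delta)^4\delta^d\sum\theta_k^2$.

Next take $f=\sum_k\theta_k\phi(z_1/\delta-k)$. Then $\|f\|_N^2\gtrsim\delta\sum\theta_k^2$, and (c.2) gives $\mathcal E_h(f)\lesssim(h/\delta)^{2m}\delta\sum\theta_k^2$.

These two spaces have dimensions $\delta^{-d}$ and $\delta^{-1}$. The min-max principle gives the result.

## APPENDIX D

### Proof of Theorem 3.3

For the lower bound, apply Lemma 3.2(c) with $\delta=h(C/\tau)^{1/4}$ and with $\delta=h(C/\tau)^{1/(2m)}$. If such a $\delta$ exceeds 1, the corresponding term is bounded, and $\nu\ge1$ suffices.

For the upper bound, use Lemma 3.1 with $c_0=C_0$. The orthonormal Legendre polynomials $\ell_k$ on [0,1] satisfy

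$$\int_0^1\big(z(1-z)\big)^j\,\ell_k^{(j)}\ell_{k'}^{(j)}\,dz=\frac{(k+j)!}{(k-j)!}\,1_{k=k'}\qquad(k,k'\ge j).$$

Let $u_k$, $k\in\{0,1,\dots\}^d$, be the coefficients of u in the product basis, and put

$$\omega(k)=h^4\sum_{i<l}k_i^2k_l^2+h^{2r}\max_ik_i^{2r}.$$

Since $z(1-z)\le1$, we have

$$\sum_k\omega(k)u_k^2\lesssim h^4\sum_{i<l}\|\partial_i\partial_lu\|^2+h^{2r}\|u\|_{H^r}^2 \tag{d.1}$$

for polynomials, and hence on $H^r(T)$ by density.

Let $h^{2r}\le\tau\le\tau_0$, and let f lie in the span of the eigenvectors of B with eigenvalue at most $\tau$. Suppose that u = Sf has $u_k=0$ whenever $\omega(k)\le\Lambda\tau$. Then (d.1) and (3.2) give $\Lambda\|u\|^2\lesssim\|f\|_N^2$. By (3.3),

$$\|f\|_N^2\le C(\Lambda^{-1}+\tau_0)\|f\|_N^2 .$$

For a large constant $\Lambda$ and a small constant $\tau_0$, this forces f = 0. Hence

$$\nu(\tau)\le\#\{k:\omega(k)\le\Lambda\tau\}.$$

Among these indices, $O(1+\tau^{1/(2r)}/h)$ have at most one non-zero coordinate. For the others, put $\zeta=(\Lambda\tau)^{1/4}/h$, and let j ≥ 1 be the second largest coordinate. Then $j\le\zeta$, and the largest coordinate is at most $\zeta^2/j$. The number of such indices is therefore

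$$\lesssim\sum_{1\le j\le\zeta}(\zeta^2/j)\,j^{d-2}\lesssim L_N\zeta^d .$$

Finally, reduce $h_0$ so that $h_0^{2r}\le\tau_0$. Only a bounded number of indices satisfy $\omega(k)\le\Lambda h^{2r}$. Thus $\nu(\tau)\le\nu(h^{2r})\lesssim1$ for $\tau<h^{2r}$.

## APPENDIX E

### Proof of Lemma 4.2

The risk at $f^0$ equals

$$E\|(I-A)f^0\|_N^2+\sigma^2N^{-1}E\operatorname{tr}A^2 .$$

**(i) Bias.** Diagonalizing B shows that $0\le A\le I$ and that, for every vector $\psi$,

$$\|(I-A)\psi\|_N^2\le\lambda\,\mathcal E_h(\psi),\qquad\lambda\,\mathcal E_h(A\psi)\le\|\psi\|_N^2. \tag{e.1}$$

With Lemma 3.2(b), this settles the class $\mathcal C$.

For $f^0\in\mathcal A_p$, put $a=h\lambda^{1/(2m)}\le1$. Extend each $f_i$ boundedly to $H^p(\mathbb R)$ and remove its Fourier frequencies above 1/a. This gives $\psi_i$ with $\|f_i-\psi_i\|\lesssim a^p$ and $\|\psi_i\|_{H^m}\lesssim a^{p-m}$. For $\psi=\sum_i\psi_i(z_i)$, Lemma 3.2(b) yields

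$$E\|(I-A)f^0\|_N^2\le2E\|f^0-\psi\|_N^2+2\lambda E\,\mathcal E_h(\psi)\lesssim a^{2p}+\lambda h^{2m}a^{2p-2m}=2a^{2p}.$$

**(ii) Variance.** Since $\operatorname{tr}A^2\le N$, the event on which Theorem 3.3 fails contributes $O(N^{-2})$ to the risk. Otherwise we use

$$\operatorname{tr}A^2=\int_0^\infty\nu(\tau)\,2\lambda(1+\lambda\tau)^{-3}\,d\tau .$$

The range $\tau>\tau_0$ contributes $O(N\lambda^{-2})$. Also,

$$\int_0^{\tau_0}\tau^\alpha\lambda(1+\lambda\tau)^{-3}d\tau\lesssim\begin{cases}\lambda^{-\alpha}&\text{if }0\le\alpha<2,\\ \lambda^{-2}\log(2+\lambda)&\text{if }\alpha\ge2.\end{cases}$$

Insert the upper bound of Theorem 3.3. Its constant term is absorbed because $h\lambda^{1/(2r)}\le1$. The case $\alpha\ge2$ arises only for d ≥ 8, and it contributes $O(N\lambda^{-2})$ because $h^{-d}\log(2+\lambda)\lesssim N$. Hence the variance is $\lesssim W$.

## APPENDIX F

### Proof of Theorem 4.3

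Put $a=h\lambda^{1/(2m)}$. Then

$$\frac1{Nh^d\lambda^{d/4}}=\frac{h^{d(m-2)/2}}{Na^{md/2}},\qquad\frac1{\lambda^2}=\Big(\frac ha\Big)^{4m}. \tag{f.1}$$

Both expressions are non-decreasing in h and decreasing in a. When $h^d\asymp\log N/N$, the first is $\asymp\rho_2$ at $a^{2p}=\rho_2$, and the second is $\asymp\rho_3$ at $a^{2p}=\rho_3$.

For the upper bound, take $h=h_N$ and $a^{2p}=\rho_1+\rho_2+\rho_3$. Then $h\le a\le1$, and Lemma 4.2 with r = m gives the result.

For the lower bound, note that the risk of a linear smoother depends on the error law only through $\sigma^2$. Lemma 4.1 therefore gives $R\gtrsim\rho_1$. It remains to prove $R\gtrsim\rho_2+\rho_3$ for all h and $\lambda$.

**(i) Very small h.** Suppose that $Nh^d<c_0\log N$. With probability at least $(1-Ch^d)^{N-1}\ge N^{-2Cc_0}$, no other observation lies within h of $x_s$, and then $\hat f_s=y_s$. Thus $R\ge\sigma^2N^{-2Cc_0}$. Fix $c_0$ so small that this is of larger order than $\rho_1+\rho_2+\rho_3$. From now on, $Nh^d\ge c_0\log N$.

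**(ii) Variance.** Lemma 3.2(a) gives $R\ge\sigma^2(1+C\lambda)^{-2}$. We may therefore assume that $\lambda$ exceeds any fixed constant, since otherwise $R\gtrsim1$. In particular, $\delta=h\lambda^{1/4}\ge\max(h,h_N)$.

Lemma 3.2(c) now gives $\nu(C/\lambda)\gtrsim\delta^{-d}$ with high probability. This bound is trivial if $\delta>1$. Hence

$$R\gtrsim\lambda^{-2}+(Nh^d\lambda^{d/4})^{-1}. \tag{f.2}$$

**(iii) Bias for $h\le h_1$.** Here $h_1$ is a small constant. Work on the event of Lemma 3.1 for our $c_0$. Let f be any vector with

$$\|f\|_N\le1,\qquad\mathcal E_h(f)\le1/\lambda. \tag{f.3}$$

By (3.1) and (3.2), u = Sf satisfies $\|u\|\lesssim1$ and $\|u\|_{H^m}\lesssim1+a^{-m}$. The interpolation inequality $\|u\|_{H^1}\lesssim\|u\|^{1-1/m}\|u\|_{H^m}^{1/m}$ then gives $\|\partial_1u\|\lesssim1+1/a$.

Let $\psi(z)=\cos(\pi kz_1)$, with k a positive integer. Integrating by parts, with no boundary term, gives $|\langle u,\psi\rangle|\lesssim(1+1/a)/k$. By (3.1),

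$$\tfrac12=\langle\psi-S\psi,\psi\rangle+\langle S(\psi-f),\psi\rangle+\langle u,\psi\rangle\le C_1\Big(hk+\|\psi-f\|_N+\frac{1+1/a}k\Big).$$

Take $k=\lceil8C_1(1+1/a)\rceil$. Then $hk\lesssim h+\lambda^{-1/(2m)}$. Hence there are constants $h_1$ and $\lambda_1$ such that $C_1hk\le1/8$ whenever $h\le h_1$ and $\lambda\ge\lambda_1$. In that range, every f satisfying (f.3) has

$$\|\psi-f\|_N\ge1/(4C_1). \tag{f.4}$$

By (e.1), $f=A\psi$ satisfies (f.3). A fixed multiple of $k^{-p}\psi$ belongs to $\mathcal A_p$, so

$$R\gtrsim k^{-2p}\gtrsim\min(a,1)^{2p}. \tag{f.5}$$

Together, (f.1), (f.2) and (f.5) give $R\gtrsim\rho_2+\rho_3$.

**(iv) Bias for $h>h_1$.** Put $h'=\kappa h_1$. A pair with positive weight at bandwidth h′ has weight at least $w_0$ at bandwidth h. With high probability, all the $N_s$ are $\asymp N$ at both bandwidths. Hence $\mathcal E_{h'}\le C_2\mathcal E_h$.

Let $\psi$ be the function chosen in (iii) for the pair $(h',\lambda_1)$. If $\lambda\ge C_2\lambda_1$, then $A\psi$, computed at $(h,\lambda)$, satisfies (f.3) for that pair. Now k is a constant, so (f.4) gives $R\gtrsim1$.

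**(v) The threshold.** If (4.1) holds, then $L_N\rho_2+\rho_3=o(\rho_1)$. If the reverse strict inequality holds, then $\rho_2$ or $\rho_3$ exceeds $\rho_1$ by a power of N. In the case of equality, one of them exceeds $\rho_1$ by a positive power of log N. Here we use that $d+4p/m=2p+1$ forces m > 2.

Finally, let $\lambda=h^{-2}$. By (i), (ii) and (iv), only case (iii) could give the rate $\rho_1$. There $a=h^{1-1/m}$, and (f.2) and (f.5) give $R\gtrsim h^{2p(1-1/m)}+(Nh)^{-1}$. The minimum of this over h is of larger order than $\rho_1$.

## APPENDIX G

### Proof of Theorem 5.1

We use the standard oracle argument for Mallows' criterion. Condition on the factors, write f for $f^0$, and put

$$G(A)=|(I-A)f|^2+\sigma^2\operatorname{tr}A^2 .$$

Let $\mathrm{Cr}(A)$ be the criterion minus $|\varepsilon|^2$. Then

$$|Ay-f|^2-G(A)=-2\varepsilon'A(I-A)f+(\varepsilon'A^2\varepsilon-\sigma^2\operatorname{tr}A^2),$$

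$$\mathrm{Cr}(A)-|Ay-f|^2=2\varepsilon'(I-A)f-2(\varepsilon'A\varepsilon-\sigma^2\operatorname{tr}A).$$

The linear terms are normal with variance $\lesssim G(A)$. For $0\le H\le I$, Lemma 1 of LAURENT and MASSART (2000) gives

$$|\varepsilon'H\varepsilon-\sigma^2\operatorname{tr}H|\le2\sigma^2\big(\sqrt{\xi\operatorname{tr}H^2}+\xi\big)$$

with probability at least $1-2e^{-\xi}$. Hence, with probability at least $1-8e^{-\xi}$, each of the four terms is at most $G(A)/8+C\xi$ in modulus.

When this holds for all A in the grid, both $\mathrm{Cr}(A)$ and $|Ay-f|^2$ are within $G(A)/2+4C\xi$ of G(A). It follows that $|\hat Ay-f|^2\lesssim\min_AG(A)+\xi$. A union bound over the grid and integration in $\xi$ give

$$E\|\hat Ay-f\|_N^2\lesssim\min_{(h,\lambda)\text{ in the grid}}E\|Ay-f\|_N^2+\frac{\log\log N}N .$$

In Theorems 4.3 and 4.4, round h up and $\lambda$ down to powers of two. For large N the resulting pairs lie in the grid and in the range of Lemma 4.2, whose bounds change only by a constant factor.

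For the class $\mathcal C$, put $b=N^{-1/(4+d)}$, and round $h=b^{3/2}$ and $\lambda=b^{-2}$ in the same way. We have $h\ge h_N$ because d ≤ 7, and Lemma 4.2 gives a risk $\lesssim L_Nb^4$.

## APPENDIX H

### Proofs of Lemma 4.1 and Theorem 6.1

Let $1/\delta$ be an integer, and put $\phi_k(z)=\phi(z_1/\delta-k)$, with $\phi$ as in Appendix C. For independent uniform signs $\theta_k$ and a small constant c, the function

$$f_\theta=c\,\delta^p\sum_{0\le k<1/\delta}\theta_k\phi_k$$

belongs to $\mathcal A_p$.

**(i) Lemma 4.1.** Take $\delta\asymp N^{-1/(2p+1)}$ and put $Z_k=c^2\delta^{2p}\sum_n\phi_k(t_n)^2$. By Chebyshev's inequality, each $Z_k$ lies between two positive constants with probability tending to one.

Given the factors, the data on $\theta_k$ reduce to one normal observation with mean $\theta_k\sqrt{Z_k}$ and variance $\sigma^2$. For bounded $Z_k$, the expected posterior variance of $\theta_k$ is bounded below. The Bayes risk, $N^{-1}\sum_kE[Z_k\operatorname{Var}(\theta_k\mid\text{data})]$, is therefore $\gtrsim(N\delta)^{-1}\asymp\rho_1$.

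**(ii) Theorem 6.1.** Write $\tilde f_s=\sum_nb_{sn}y_n$. These weights sum to one, and at most $N_s$ of them are non-zero. By the Cauchy–Schwarz and Jensen inequalities, the variance term is at least $\sigma^2/E N_s$. For $h<h_N$ this is $\gtrsim1/\log N$, which suffices.

For $h\ge h_N$, put $\bar h=\min(h,h_0)$. The variance term is $\gtrsim(N\bar h^d)^{-1}$. Construct the cells of Appendix B for $\bar h$. With probability $1-O(N^{-2})$ all of them are good. Then (b.1) and (b.2) give

$$v(t_n)^2\lesssim(N\bar h^d)^{-1}\sum_{n'}w_{sn'}v(t_{n'})^2\qquad(v\in V,\ w_{sn}>0).$$

Now $b_{sn}=w_{sn}\sum_jv_j(t_s)v_j(t_n)$, where $\{v_j\}$ is a basis of V that is orthonormal for this weighted sum. Hence $|b_{sn}|\lesssim(N\bar h^d)^{-1}$.

Let $k=\lfloor t_{s1}/\delta\rfloor$. Averaged over the signs, the squared bias at $t_s$ is at least

$$c^2\delta^{2p}\Big(\phi_k(t_s)-\sum_nb_{sn}\phi_k(t_n)\Big)^2 .$$

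The event $\phi_k(t_s)=1$ has probability bounded below, uniformly in $\delta$. Given $t_s$, the expected number of n with $w_{sn}>0$ and $\phi_k(t_n)\ne0$ is $\lesssim1+N\delta\bar h^{d-1}$.

Take $\delta$ within a factor two of a sufficiently small fixed multiple of $\bar h$. By Markov's inequality, with probability bounded below, $\phi_k(t_s)=1$ and the sum above is at most 1/2 in modulus. The worst-case risk is therefore

$$\gtrsim\bar h^{2p}+(N\bar h^d)^{-1}\gtrsim N^{-2p/(2p+d)} .$$
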